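# THE JACOBIAN TEST FOR MONOTONICITY WITH RESPECT TO A FAMILY OF FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentiable mapping on a convex set is monotone if its Jacobian is positive semi definite. We determine when this test survives the replacement of the affine functions by an $(n+1)$-parameter family $\mathcal F$, $n\ge2$. The family is assumed smooth and nondegenerate on a compact domain, and subject to the two convexity conditions usual in optimal transport. The test is then valid if and only if the Ma–Trudinger–Wang curvature of $\mathcal F$ is *nonpositive*, the sign opposite to that required in regularity theory. For families given by a coupling function of negative curvature, continuous monotone mappings into a fixed compact set obey a stronger interior inequality, of sharp order.

## Introduction

Fix a family $\mathcal F$ of real functions of $n$ variables, with $n+1$ parameters, to take the place of the affine functions. Ben-Tal and Ben-Israel (1976) associated with a function $f$ its $\mathcal F$-gradient $x_f^*$. They showed that the derivative of $x_f^*$, multiplied by a matrix $J_0$ formed from the family, is positive semi definite when $f$ is $\mathcal F$-convex. In the classical case such an inequality integrates to monotonicity. They obtained monotonicity in one variable, and the weaker $P_0$ property for separable families.

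This paper determines the families for which the differential inequality implies monotonicity.

The question is simplest when $\mathcal F$ consists of the functions $\phi(x^*,\cdot)-\xi^*$. Let $g$ be a mapping, not necessarily an $\mathcal F$-gradient, which satisfies

$$\langle \phi_{xx^*}(g(x),x)\,g'(x)v,\,v\rangle\ge0\qquad\text{for all }x,v. \tag{1.1}$$

We ask whether, for all $x_0,x_1$,

$$\phi(g(x_0),x_0)+\phi(g(x_1),x_1)\ \ge\ \phi(g(x_0),x_1)+\phi(g(x_1),x_0). \tag{1.2}$$

Sections 2 and 3 formulate the question for general families and list the standing requirements. These are smoothness, nondegeneracy, compactness of the domain and two convexity conditions.

Section 4 proves a uniqueness theorem for a variational inequality, with no hypothesis on curvature. This theorem replaces integration along a segment. It also extends a univalence theorem of Gale and Nikaidô to all the families considered.

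The principal result is Theorem 5.2. Under the standing requirements, the Jacobian test is valid exactly when the curvature of Ma, Trudinger and Wang (2005) is nonpositive. The same condition is necessary and sufficient for local monotonicity to imply monotonicity among continuous mappings. By contrast, the known theorems that pass from local to global *supports* under a curvature hypothesis assume the curvature nonnegative.

Section 6 treats couplings $\phi$ of negative curvature. If $g$ is continuous and satisfies (1.2), then the two sides of (1.2) differ by at least $c|x_1-x_0|^2|g(x_1)-g(x_0)|^2$. Here $x_0$ ranges over a compact part of the interior, $g$ has values in a given compact set, and $c>0$ does not depend on $g$. In particular, continuous optimal transport maps obey an estimate that does not involve the densities.

## 2. $\mathcal F$-monotone fields: definitions and examples

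**2.1 Definitions.** Throughout, $n\ge2$ and $X\subset\mathbb R^n$ is compact and convex, with nonempty interior. Let $\mathcal F$ be a family of functions $X\to\mathbb R$. A *field* assigns to each point $P=(x,u)$ of $X\times\mathbb R$ a member $F_P\in\mathcal F$ with $F_P(x)=u$. For two points $P_i=(x_i,u_i)$ put

$$E_0=F_{P_0}(x_1)-u_1,\qquad E_1=F_{P_1}(x_0)-u_0. \tag{2.1}$$

Note that $E_0+E_1=0$ if $x_0=x_1$. The field is called

(a) *monotone* if there is no pair with $E_0>0$ and $E_1>0$;

(b) *locally monotone* if every point has a neighborhood containing no such pair;

(c) *infinitesimally monotone* if, for every $P_0$ and $c>0$, some neighborhood of $P_0$ contains no $P_1$ with $x_1\ne x_0$ and $\min(E_0,E_1)\ge c|x_1-x_0|^2$.

Clearly (a) implies (b), and (b) implies (c).

**2.2 Example.** Let $\mathcal F$ be the affine functions, and let $p(P)$ be the slope of $F_P$. The field is monotone if and only if the mapping $P\mapsto(p(P),-1)$ is quasimonotone. When $p$ does not depend on $u$, this says that $\langle p(x_1)-p(x_0),x_1-x_0\rangle\ge0$.

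**2.3 Example.** Let $\mathcal F$ be given by a *coupling* $\phi:X^*\times X\to\mathbb R$, that is,

$$\mathcal F=\{\phi(x^*,\cdot)-\xi^*:\ x^*\in X^*,\ \xi^*\in\mathbb R\}. \tag{2.2}$$

A mapping $g:X\to X^*$ defines the field $F_{(x,u)}=\phi(g(x),\cdot)-\phi(g(x),x)+u$. Let $\delta_g(x_0,x_1)$ be the left side of (1.2) minus the right side. Then

$$E_0+E_1=-\delta_g(x_0,x_1),$$

and $u_1$ can be chosen to make $E_0=E_1$. So the field is monotone [locally monotone] if and only if (1.2) holds [holds locally]. We then apply the same name to $g$. The $\mathcal F$-gradient of an $\mathcal F$-convex function is monotone, as is seen by adding two support inequalities.

**2.4 Example.** Regard $P$ as a bundle of $n+1$ goods, and the graph of $F_P$ as the budget frontier on which $P$ is chosen. Monotonicity says that no two bundles lie each strictly below the frontier of the other. This is a form of the weak axiom of revealed preference, for nonlinear budgets.

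**2.5 Notes.** For affine families, differential criteria are given by Ortega and Rheinboldt (1970, Theorem 5.4.3) for monotonicity, by Kihlstrom, Mas-Colell and Sonnenschein (1976) for the weak axiom, and by Crouzeix and Ferland (1996) for generalized monotonicity.

Inequality (1.2) is the $c$-monotonicity of optimal transport, with $c=-\phi$; see Ghoussoub and Moameni (2015) for mappings that are not gradients. Inequality (1.1) says that the graph of $g$ is spacelike for the metric of Kim and McCann (2010). That $c$-monotone sets are spacelike is Lemma 2.3 of McCann (2014). We know of no earlier determination of the couplings for which the converse holds for mappings.

## 3. The families considered, and their curvature

**3.1 General.** Smooth means $C^\infty$. For a square matrix $M$ we write $M[v]=\langle Mv,v\rangle$. Definiteness refers to this quadratic form, and symmetry is not implied.

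The members of $\mathcal F$ are from now on the functions $F(x^*,\xi^*;\cdot)$, where $x^*$ lies in an open set $X^*\subset\mathbb R^n$ and $\xi^*\in\mathbb R$. The function $F$ is smooth near $X^*\times\mathbb R\times X$. For a member $G=F(x^*,\xi^*;\cdot)$ put

$$\psi_G=-F_{\xi^*}(x^*,\xi^*;\cdot),\qquad Q_G=F_{x^*}(x^*,\xi^*;\cdot)/\psi_G .$$

We require the following.

**(R1)** $F_{\xi^*}<0$, and $F(x^*,\cdot\,;x)$ maps $\mathbb R$ onto $\mathbb R$. Its inverse is written $F^I(x,\cdot\,;x^*)$.

**(R2)** For each $x\in X$, the mapping $(x^*,\xi^*)\mapsto(F,F_x)$ is one to one, with nonsingular Jacobian.

**(R3)** Each set $Z(x,u)=\{G_x(x):G\in\mathcal F,\ G(x)=u\}$ is convex.

**(R4)** For each $G\in\mathcal F$, the mapping $Q_G$ is one to one on $X$, and $Q_G(X)$ is convex.

Requirements (R1) and (R2) correspond to the classes $\mathbf C$ and $\mathbf A_1$ of Ben-Tal and Ben-Israel. Requirements (R3) and (R4) are the convexity conditions of optimal transport, in the form used for generating functions by Trudinger (2014).

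The derivative of $Q_G$ is, up to transposition and the factor $\psi_G$, a Schur complement of the Jacobian in (R2). It is therefore nonsingular, and $Q_G$ is a system of coordinates near $X$.

The set $Z=\{(x,u,p):p\in Z(x,u)\}$ is relatively open in $X\times\mathbb R\times\mathbb R^n$. Its elements are called *jets*. Each jet belongs to exactly one member, whose parameters depend smoothly on the jet. In particular, the members belonging to a compact set of jets have uniformly bounded derivatives of each order on $X$.

**3.2 Curvature.** Let $A(x,u,p)$ be the Hessian at $x$ of the member with jet $(x,u,p)$. Thus every member solves

$$G_{xx}=A(x,G,G_x). \tag{3.1}$$

At a jet $(x,u,p)$ define

$$K(v,\eta)=\frac{d^2}{dt^2}\Big|_{t=0}A(x,u,p+t\eta)[v]. \tag{3.2}$$

We say that $\mathcal F$ has *nonpositive* [*negative*] *curvature* if $K(v,\eta)\le0$ [$<0$] at every jet, for all nonzero $v,\eta$ with $\langle v,\eta\rangle=0$. Nonnegative curvature, defined likewise, is the condition A3w of regularity theory; see Loeper (2009) and Loeper and Trudinger (2021).

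**3.3 The matrix $H$.** A field is determined by its slope $p(x,u)\in Z(x,u)$, the gradient of $F_{(x,u)}$ at $x$. *All fields are henceforth assumed continuous*, meaning that $p$ is continuous. If $p$ is differentiable we put

$$H=p_x+p_u\,p^T-A(x,u,p). \tag{3.3}$$

Equivalently, with $G=F_P$, the matrix $H(P)$ is the derivative at $x$ of

$$z\mapsto p(z,G(z))-G_x(z). \tag{3.4}$$

Along the graph of a solution of $f_x=p(x,f)$, the matrix $H$ is the generalized Hessian of Ben-Tal and Ben-Israel. In Example 2.3 it is the matrix appearing in (1.1).

**3.4 Lemma.** (a) *A differentiable field with $H$ positive semi definite is infinitesimally monotone.*

(b) *A $C^1$ field with $H$ positive definite is locally monotone.*

(c) *A differentiable monotone field has $H$ positive semi definite over the interior of $X$.*

*Proof.* Let $P_0,P_1$ tend to a point $P$, with $P_0=P$ in cases (a) and (c). Put $h=x_1-x_0$ and $p_i=p(P_i)$, and evaluate $A$ at $(P,p(P))$. By Taylor's formula,

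$$\begin{aligned}E_0&=u_0-u_1+\langle p_0,h\rangle+\tfrac12A[h]+o(|h|^2),\\ E_1&=u_1-u_0-\langle p_1,h\rangle+\tfrac12A[h]+o(|h|^2).\end{aligned} \tag{3.5}$$

Suppose that $E_0,E_1$ are both positive, or are equal. Then $u_1-u_0=\langle p(P),h\rangle+o(|h|)$. Hence $p_1-p_0=(p_x+p_up^T)h+o(|h|)$, and

$$E_0+E_1=-H(P)[h]+o(|h|^2).$$

This proves (a) and (b). For (c), take $h=sv$ with $s\to0$. By (3.5) and the intermediate value theorem there is $u_1=u_0+O(s)$ with $E_0=E_1$. If $H(P)[v]<0$, both are positive for small $s$. □

**3.5 Lemma.** *Let $G\in\mathcal F$, $\psi=\psi_G$, $Q=Q_G$, and let*

$$\mathcal Lm=m_{xx}-A_u\,m-\sum_kA_{p_k}m_{x_k}$$

*be the linearization of (3.1) at $G$. Then, for every smooth function $b$,*

$$\mathcal L(\psi\,b(Q))[v]=\psi\,b''(Q)[Q_xv]. \tag{3.6}$$

*Proof.* Differentiating (3.1) with respect to the parameters gives $\mathcal L\psi=0$ and $\mathcal L(\psi Q^k)=0$. So the operator $m\mapsto\mathcal L(\psi m)$ has principal part $\psi m_{xx}$, has no term of order zero, and annihilates each $Q^k$. The chain rule now gives (3.6). □

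**3.6 Lemma.** *Let $G_0,G_1\in\mathcal F$ have jets $(z,u,p_0)$ and $(z,u,p_1)$. If $\langle p_1-p_0,x-z\rangle\ge0$ for all $x\in X$, then $G_1\ge G_0$ on $X$.*

*Proof.* By (R3) there is a member $G_t$ with jet $(z,u,(1-t)p_0+tp_1)$, for $0\le t\le1$. Fix $t$ and put $m=\partial G_t/\partial t$, $\psi=\psi_{G_t}$, $Q=Q_{G_t}$. Then $m/\psi$ is an affine function of $Q$, with $m(z)=0$ and $m_x(z)=p_1-p_0$.

Given $x\in X$, (R4) provides a smooth curve $\gamma$ in $X$ with $Q(\gamma(s))=(1-s)Q(z)+sQ(x)$. Along it $m/\psi$ is linear in $s$, with slope $\langle p_1-p_0,\gamma'(0)\rangle/\psi(z)\ge0$. Thus $m(x)\ge0$. Integration in $t$ completes the proof. □

**3.7 Changes of variables.** Let $\tilde x=T(x)$ and $\tilde u=U(x,u)$. Here $T$ is a smooth system of coordinates with $T(X)$ convex, and $U$ is smooth, with $U_u>0$ and $U(x,\cdot)$ onto $\mathbb R$. This change carries graphs to graphs. It preserves (R1)–(R4), the values of each $Q_G$, and monotonicity.

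Put $\tilde v=T'v$. Differentiating $\tilde G(T(x))=U(x,G(x))$ twice gives

$$\langle\tilde p,\tilde v\rangle=\langle U_x+U_up,v\rangle,$$

$$\tilde A[\tilde v]=U_uA[v]+U_{uu}\langle p,v\rangle^2+(\text{terms affine in }p).$$

Hence orthogonal pairs $(v,\eta)$ correspond to orthogonal pairs, and on these $K$ is multiplied by $U_u$. The first formula and (3.4) also give $\tilde H[\tilde v]=U_uH[v]$. So the signs of the curvature and of $H$ are preserved.

## 4. Contact points

In this section nothing is assumed about the curvature.

**4.1 Definitions.** Let $w=\min(w_0,w_1)$, where $w_0,w_1$ are smooth on $X$ and may coincide. Let $\partial w(x)$ be the convex hull of the gradients at $x$ of those $w_i$ for which $w_i(x)=w(x)$.

We call $w$ *strongly $\mathcal F$-concave* if $\partial w(x)\subset Z(x,w(x))$ for all $x$, and there are $c,r>0$ with the following property. Whenever $G$ has jet $(x,w(x),p')$ with $p'\in\partial w(x)$,

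$$G(z)\ge w(z)+c|z-x|^2\qquad(z\in X,\ |z-x|\le r). \tag{4.1}$$

A point $z\in X$ *solves* a set valued mapping $V$ if some $v\in V(z)$ satisfies $\langle v,x-z\rangle\ge0$ for all $x\in X$. A *contact point* of a field $p$ with $w$ is a point that solves

$$V(x)=p(x,w(x))-\partial w(x). \tag{4.2}$$

**4.2 Lemma.** *Let $G\in\mathcal F$ and $x_0\in X$. For small $\varepsilon>0$ the function*

$$w=G-\varepsilon\psi_G\,|Q_G-Q_G(x_0)|^2 \tag{4.3}$$

*has its jets in $Z$, and $w_{xx}-A(x,w,w_x)$ is negative definite on $X$. It is strongly $\mathcal F$-concave, and has the same jet as $G$ at $x_0$.*

*Proof.* The jets lie in $Z$ because $Z$ is open and $X$ is compact. By Lemma 3.5,

$$(w_{xx}-A(x,w,w_x))[v]=-2\varepsilon\psi_G|(Q_G)_xv|^2+O(\varepsilon^2)|v|^2 .$$

Taylor's formula then gives (4.1). □

**4.3 Theorem.** *Let $\mathcal F$ satisfy (R1)–(R4). An infinitesimally monotone field has exactly one contact point with each strongly $\mathcal F$-concave function.*

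*Proof.* We show that every contact point is isolated and has index one, and then count.

*Step 1.* Let $\hat F$ have jet $(x,w(x),\hat p)$. Suppose that some $p'\in\partial w(x)$ satisfies $\langle\hat p-p',x'-x\rangle\ge0$ for all $x'\in X$. By Lemma 3.6 and (4.1),

$$\hat F(x')\ge w(x')+c|x'-x|^2\qquad(x'\in X,\ |x'-x|\le r). \tag{4.4}$$

*Step 2.* Let $z$ be a contact point. Put $P_0=(z,w(z))$, $p_0=p(P_0)$ and $A_0=A(P_0,p_0)$. Let $M$ bound, on $X$, the norms of the Hessians of $F_{P_0}$ and of all the members occurring in (4.1). For $x\in X$ near $z$ put $h=x-z$ and

$$p_\tau(x)=(1-\tau)\,p(x,w(x))+\tau\,(p_0+(M+1)h),\qquad 0\le\tau\le1 .$$

We claim that, in a neighborhood of $z$ independent of $\tau$, no $x\ne z$ solves $V_\tau=p_\tau-\partial w$.

As $x\to z$ we have $p_\tau(x)\to p_0$, uniformly in $\tau$. So there is a member $F^\tau$ with jet $(x,w(x),p_\tau(x))$. Put

$$E_0=F_{P_0}(x)-w(x),\qquad E_1^\tau=F^\tau(z)-w(z).$$

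Step 1, applied at $z$, gives $E_0\ge c|h|^2$. Since the field is infinitesimally monotone, it follows that $E_1^0<\frac c2|h|^2$ for small $h\neq0$. As in (3.5), uniformly in $\tau$,

$$E_1^\tau=w(x)-w(z)-\langle p_\tau(x),h\rangle+\tfrac12A_0[h]+o(|h|^2).$$

In particular,

$$E_1^1=-E_0+A_0[h]-(M+1)|h|^2+o(|h|^2)\le0,$$

and

$$E_1^\tau=(1-\tau)E_1^0+\tau E_1^1+o(|h|^2)<c|h|^2 .$$

If $x$ solved $V_\tau$, Step 1 applied at $x$ would give $E_1^\tau\ge c|h|^2$. This proves the claim.

*Step 3.* Let $|h|\le r$ and $p'\in\partial w(x)$. The inequality $E_0\ge0$, and (4.1) at $x$, give

$$w(x)\le w(z)+\langle p_0,h\rangle+\tfrac M2|h|^2,\qquad w(z)\le w(x)-\langle p',h\rangle+\tfrac M2|h|^2 .$$

Adding, we find that $\langle v,h\rangle\ge|h|^2$ for every $v\in V_1(x)$. Hence no $x\ne z$ near $z$ solves a convex combination of $V_1$ and the mapping $x\mapsto x-z$.

*Step 4.* We use the degree of upper semi continuous mappings with nonempty compact convex values in $\mathbb R^n$ (Cellina and Lasota (1969)). Like the Brouwer degree, it is additive, invariant under homotopies without zeros on the boundary, and equal to one for $y\mapsto y-z$ on a bounded open set containing $z$.

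Let $\pi$ be the nearest point projection onto $X$, and put

$$\Phi_V(y)=y-\pi(y)+V(\pi(y)).$$

The points that solve $V$ are exactly the projections of the zeros of $\Phi_V$. If $V(x)=x-z$, then $\Phi_V(y)=y-z$.

The contact points form a closed set, and are isolated by Step 2. So there are finitely many. All the mappings used above are bounded, so all the zeros concerned lie inside one large open ball $\Omega\supset X$. A linear homotopy from (4.2) to $x-\bar z$, with $\bar z\in X$, shows that $\Phi_V$ has degree one on $\Omega$.

Choose small disjoint open balls $U_z$ about the contact points. By Steps 2 and 3, $\Phi_V$ is homotopic to $y-z$ on $\Omega\cap\pi^{-1}(U_z)$, without zeros on the boundary. Each contact point therefore contributes one to the degree, and there is exactly one. □

**4.4 Corollary.** *If a $C^1$ field has $H$ positive definite, then $P\mapsto F_P$ is one to one over the interior of $X$. In particular, for the family (2.2), a $C^1$ mapping with $\phi_{xx^*}(g(x),x)g'(x)$ positive definite on $X$ is one to one in the interior of $X$.*

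*Proof.* Suppose $F_{P_0}=F_{P_1}=G$, with $x_0\ne x_1$ interior. Let $w$ be given by (4.3), so that $x_0$ is a contact point. For $\varepsilon=0$ the mapping $p(x,w(x))-w_x(x)$ vanishes at $x_1$, with the nonsingular derivative $H(P_1)$. For small $\varepsilon>0$ the implicit function theorem gives a second contact point near $x_1$. This contradicts Theorem 4.3. □

**4.5 Notes.** For affine families, the second statement of Corollary 4.4 is the theorem of Gale and Nikaidô (1965) on quasi-definite Jacobians. Counting indices to prove univalence is a familiar device; see Mas-Colell (1979). The mapping $\Phi_V$ is the normal map of Robinson (1992). A statement related to Lemma 3.6 appears, under a curvature hypothesis, in Trudinger and Wang (2009, §2.4).

## 5. First order conditions for $\mathcal F$-monotonicity

Curvature enters through the following lemma. It is a local version, for the family $-\mathcal F$, of the maximum principle of Loeper (2009); compare Loeper and Trudinger (2021, §2).

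**5.1 Lemma.** *Let $\mathcal F$ have nonpositive curvature. Let $w_0,w_1$ be smooth, with jets in $Z$ and with $(w_i)_{xx}-A(x,w_i,(w_i)_x)$ negative definite on $X$. Then $w=\min(w_0,w_1)$ is strongly $\mathcal F$-concave.*

*Proof.* Choose $c>0$ so that both matrices are at most $-4cI$. By (R3), the triples $(x,w(x),p')$ with $p'\in\partial w(x)$ form a compact subset of $Z$. The constants $C$ below are uniform on this set. Where $w_0(x)\ne w_1(x)$, inequality (4.1) follows from Taylor's formula and $w\le w_i$.

Suppose that $w_0(x)=w_1(x)=u$. Let $p_i$ be the gradient of $w_i$ at $x$, let $\eta=p_1-p_0$, and let $G$ have jet $(x,u,p_0+t\eta)$, where $0\le t\le1$. For $z=x+sv\in X$, with $|v|=1$ and $s>0$, put $a_i=w_i(z)-G(z)$.

Splitting $\eta$ into parts orthogonal and parallel to $v$ shows that $K(v,\eta)\le C|\langle\eta,v\rangle|$ along the segment $[p_0,p_1]$. Hence

$$\big((1-t)A(x,u,p_0)+tA(x,u,p_1)-A(x,u,p_0+t\eta)\big)[v]\le Ct(1-t)|\langle\eta,v\rangle| .$$

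Taylor's formula now gives

$$(1-t)a_0+ta_1\le-2cs^2+Ct(1-t)|\langle\eta,v\rangle|s^2+Cs^3,$$

$$s|\langle\eta,v\rangle|\le|a_1-a_0|+Cs^2 .$$

For any two numbers, $\min(a_0,a_1)\le(1-t)a_0+ta_1-t(1-t)|a_1-a_0|$. Therefore

$$w(z)-G(z)\le-2cs^2+Cs^3-(1-Cs)\,t(1-t)|a_1-a_0| .$$

This is at most $-cs^2$ for all $s$ below a fixed bound. □

**5.2 Theorem.** *Let $\mathcal F$ satisfy (R1)–(R4). The following are equivalent.*

(a) *$\mathcal F$ has nonpositive curvature.*

(b) *Every continuous, infinitesimally monotone field is monotone.*

(c) *Every continuous, locally monotone field is monotone.*

(d) *Every differentiable field with $H$ positive semi definite is monotone.*

(e) *Every smooth field with $H$ positive definite is monotone.*

*Proof.* By Lemma 3.4, (b) implies (c) and (d), and each of these implies (e).

*(a) implies (b).* Suppose that $E_0,E_1>0$ for some pair $P_0,P_1$. Then $x_0\ne x_1$. Let $w_i$ be the function (4.3) formed from $F_{P_i}$ and $x_i$. For small $\varepsilon$,

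$$w_1(x_0)>u_0=w_0(x_0),\qquad w_0(x_1)>u_1=w_1(x_1).$$

Thus $w=\min(w_0,w_1)$ has $w(x_i)=u_i$ and $\partial w(x_i)=\{p(P_i)\}$. Both $x_0$ and $x_1$ are therefore contact points. But $w$ is strongly $\mathcal F$-concave by Lemmas 4.2 and 5.1, which contradicts Theorem 4.3.

*(e) implies (a).* Suppose that $K(v,\eta)>0$ for an orthogonal pair, at the jet of $G=F(y_0,\xi_0;\cdot)$ at a point $\bar x$. By continuity we may take $\bar x$ interior. We construct a field that is, to first order, a small rotation.

*Step 1: coordinates.* Apply 3.7 with

$$U(x,u)=\xi_0-F^I(x,u;y_0),\qquad T=\Lambda\circ Q_G .$$

Choose the invertible affine mapping $\Lambda$ so that $\bar x$ becomes $0$, and $v,\eta$ become multiples of the basis vectors $e_1,e_2$. The members $F(y_0,\xi^*;\cdot)$ are now the constant functions, each has $\psi=1$, and $G=0$.

Let $\kappa(t)$ be the value of $K(e_1,e_2)$ at the jet $(te_1,0,0)$. Fix $\ell>0$ so that $\ell e_1\in X$ and $\kappa>0$ on $[0,\ell]$. Then fix $\theta>0$ so small that the number $\omega$ defined by

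$$2\omega=\frac\ell2\int_0^\ell t(\ell-t)\kappa(t)\,dt-\theta\ell^2 \tag{5.1}$$

is positive.

Since constants are members, $A(x,u,0)=0$. So there is a vector valued quadratic form $\Gamma(x,u)$ with

$$A(x,u,p)[v]=\langle\Gamma[v],p\rangle+\tfrac12K(v,p)+O(|p|^3|v|^2), \tag{5.2}$$

where $K$ is evaluated at $(x,u,0)$.

Let $q(\cdot,u)$ be $\Lambda$ composed with the mapping $Q$ of the constant member $u$. Then $q(x,0)=x$. By Lemma 3.5, $q^k_{xx}[v]=\langle\Gamma[v],q^k_x\rangle$. In particular $\Gamma(x,0)=0$.

Write $v^k=\langle q^k_x,v\rangle$. Any vector function $b=\sum b_k(q,u)\,q^k_x$ then satisfies

$$b_x[v]-\langle\Gamma[v],b\rangle=\sum_{k,l}\frac{\partial b_k}{\partial q^l}v^kv^l . \tag{5.3}$$

The right side vanishes for $\alpha=q^1q^2_x-q^2q^1_x$.

*Step 2: the field.* Let $\chi(u)$ be smooth, with $\chi(0)=1$ and with support in $[-\frac12,\frac12]$. Define

$$\sum B_{kl}v^kv^l=\langle(\chi\alpha)_u,v\rangle\langle\chi\alpha,v\rangle-\tfrac12K(v,\chi\alpha).$$

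Regard $B_{11}$ as a function of $(q,u)$, and extend it smoothly to $\mathbb R^n\times\mathbb R$ so that it vanishes for $|u|\ge1$. Put $\beta=\sum\beta_kq^k_x$, where

$$\beta_1=\theta q^1-\int_0^{q^1}B_{11}(t,q^2,\dots,q^n,u)\,dt,\qquad \beta_k=Nq^k\quad(k\ge2).$$

The matrix $(\partial\beta_k/\partial q^l+B_{kl})$ has its $(1,1)$ entry equal to $\theta$, and $N$ occurs only in the other diagonal entries. Fix $N$ so large that this matrix is positive definite for $x\in X$, $|u|\le1$. Consider

$$p=\varepsilon\chi\alpha+\varepsilon^2\sigma\beta, \tag{5.4}$$

where $\sigma(u)$ is smooth, positive, and equal to $1$ on $[-1,1]$.

For $|u|\le1$, formulas (3.3), (5.2) and (5.3) give

$$H[v]=\varepsilon^2\sum\Big(\frac{\partial\beta_k}{\partial q^l}+B_{kl}\Big)v^kv^l+O(\varepsilon^3)|v|^2 .$$

For $|u|\ge1$ they give

$$H[v]=\varepsilon^2\sigma\Big\{\theta(v^1)^2+N\sum_{k\ge2}(v^k)^2+O\big(\varepsilon^2(\sigma+|\sigma'|)\big)|v|^2\Big\},$$

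locally uniformly in $u$. Hence there is a positive continuous function $\rho(u)$ with the following property: for $|u|\ge1$, the inequality $\varepsilon^2(\sigma+|\sigma'|)\le\rho$ ensures that $p\in Z(x,u)$ and that $H$ is positive definite.

Choose $\sigma$ with $\sigma+|\sigma'|\le\rho$ for $|u|\ge2$. This is done by integrating a sufficiently small positive function from infinity. For all small $\varepsilon>0$, (5.4) is then a smooth field on $X\times\mathbb R$ with $H$ positive definite.

*Step 3: the field is not monotone.* At $P_0=(0,0)$ we have $p=0$, so $F_{P_0}=0$. At the points $(te_1,0)$ we have $\alpha=te_2$, and so $B_{11}=-\frac12t^2\kappa(t)$.

Let $F_1$ be the member assigned to $(\ell e_1,0)$, and put $k(t)=F_1(te_1)$. Then

$$k(\ell)=0,\qquad k'(\ell)=\varepsilon^2\Big(\theta\ell+\frac12\int_0^\ell t^2\kappa(t)\,dt\Big).$$

The first variations of the family at $G$ are the affine functions of $x$. Hence $F_1=\varepsilon\ell\langle e_2,x\rangle+O(\varepsilon^2)$ in $C^1(X)$, and in particular $k=O(\varepsilon^2)$. From (3.1), (5.2) and $\Gamma(x,0)=0$ we obtain

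$$k''(t)=\tfrac12\varepsilon^2\ell^2\kappa(t)+O(\varepsilon^3).$$

Consequently

$$F_1(0)=-\ell k'(\ell)+\int_0^\ell tk''(t)\,dt=2\omega\varepsilon^2+O(\varepsilon^3). \tag{5.5}$$

For $P_1=(\ell e_1,u_1)$, the number $F_{P_1}(0)$ is a smooth function of $(\varepsilon,u_1)$, equal to $u_1$ when $\varepsilon=0$. Taking $u_1=-\omega\varepsilon^2$ therefore gives

$$E_0=\omega\varepsilon^2,\qquad E_1=\omega\varepsilon^2+O(\varepsilon^3).$$

Both are positive for small $\varepsilon$, so (e) fails. □

**5.3 Corollary.** *Let the family (2.2) satisfy (R1)–(R4). The following are equivalent.*

(a) *The curvature is nonpositive.*

(b) *Every differentiable $g:X\to X^*$ that satisfies (1.1) satisfies (1.2).*

(c) *Every continuous, locally monotone $g:X\to X^*$ is monotone.*

*Proof.* Theorem 5.2 and Example 2.3 show that (a) implies (b) and (c). If (a) fails, repeat the construction above. Now $U=u-\phi(y_0,x)+\xi_0$, and $A$ and $q$ do not depend on $u$. We may therefore take $\chi=\sigma=1$ and extend $B_{11}$ independently of $u$. The field (5.4) then comes from a smooth mapping $g$, which violates both (b) and (c). □

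**5.4 Corollary.** *Under (R1)–(R4), condition A3w holds if and only if no differentiable field with $H$ negative semi definite admits a pair with $E_0<0$ and $E_1<0$. This test and that of Theorem 5.2(d) are both valid if and only if $K$ vanishes on orthogonal pairs.*

*Proof.* Apply Theorem 5.2 to the family $-F(x^*,-\xi^*;\cdot)$. Reflection of $u$ reverses the signs of $K$, $H$, $E_0$ and $E_1$. □

**5.5 Example.** For the affine functions $A=0$, and Corollary 5.3 reduces to the classical test.

**5.6 Example.** Consider the separable families of Ben-Tal and Ben-Israel (1976, Theorem 6.4),

$$\phi(y,x)=\sum_{i=1}^n\phi^i(y_i,x_i),\qquad\phi^i_{xy}>0,$$

where $X$ and $X^*$ are products of intervals. The sets in (R3) and (R4) are boxes, so all the requirements hold. The matrix $A$ is diagonal, and

$$K(v,\eta)=\sum\kappa_i(v_i\eta_i)^2,\qquad\kappa_i=\frac{(\log\phi^i_{xy})_{xy}}{\phi^i_{xy}} .$$

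So (1.1) implies (1.2) for all $g$ if and only if, at every point,

$$\sum\kappa_it_i^2\le0\quad\text{whenever}\quad\sum t_i=0 .$$

Suppose that $\phi^i=-h(x_i-y_i)$, with the same $h$ and the same intervals for every $i$. The condition then says that $\log h''$ is convex on the range of $x_i-y_i$. It holds for $h(t)=\cosh t$. It fails for $h(t)=\sqrt{1+t^2}$ if that range contains $0$.

**5.7 Example.** Let $\phi(y,x)=-\log|x-y|$. Let $X$ be a closed ball, and $X^*$ an open ball whose closure is disjoint from $X$. Inversions carry balls not containing the center to balls, so (R1)–(R4) hold. Here $A=2pp^T-|p|^2I$, and $K(v,\eta)=-2|v|^2|\eta|^2$ on orthogonal pairs.

Let $e$ be the unit vector in the direction of $x-g(x)$. If $(I-2ee^T)g'(x)$ is positive semi definite on $X$, then $g$ satisfies the cross ratio inequality

$$|x_0-g(x_1)|\,|x_1-g(x_0)|\ge|x_0-g(x_0)|\,|x_1-g(x_1)| .$$

## 6. Uniform monotonicity under negative curvature

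In the classical case a rotation through a right angle satisfies (1.2) with equality at every pair of points. Negative curvature excludes such behavior for continuous mappings.

**6.1 Theorem.** *Let the family (2.2) satisfy (R1)–(R4) and have negative curvature. Let $S\subset\operatorname{int}X$ and $Y\subset X^*$ be compact. There is $c>0$ such that every continuous, locally monotone $g:X\to Y$ satisfies*

$$\delta_g(x_0,x)\ge c\,|x-x_0|^2\,|g(x)-g(x_0)|^2\qquad(x_0\in S,\ x\in X). \tag{6.1}$$

*Proof.* By Corollary 5.3, $g$ is monotone. The positive constants $C,c_1,c_2$ below depend only on $\phi,X,Y$. Fix $x_0\in S$, put $y_0=g(x_0)$, and define

$$\delta(x,y)=\phi(y,x)+\phi(y_0,x_0)-\phi(y_0,x)-\phi(y,x_0),$$

$$\Psi(x,y)=\delta(x,y)-c|x-x_0|^2|y-y_0|^2 .$$

Suppose that $\Psi(x,g(x))$ has a negative minimum on $X$, attained at $x_1$. Put $y_1=g(x_1)$. Since $\delta(x_1,y_1)\ge0$, both $a=|x_1-x_0|$ and $b=|y_1-y_0|$ are positive. Let $J=\phi_{xy}(y_1,x_1)$, and put

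$$\alpha=\Psi_x(x_1,y_1),\qquad\beta=(J^T)^{-1}\Psi_y(x_1,y_1).$$

*Step 1: $\langle\alpha,\beta\rangle>0$ if $c$ is small.* By (R4) there is a curve $\gamma:[0,1]\to X$ from $x_0$ to $x_1$ along which $\phi_y(y_1,\gamma(t))$ is affine in $t$. Put

$$v=\gamma',\qquad p_i=\phi_x(y_i,\gamma),\qquad\eta=p_0-p_1,\qquad k(t)=\delta(\gamma(t),y_1).$$

By compactness, $|v|$ is comparable with $a$, and $|\eta|$ with $b$. Lemma 3.5 gives $\gamma''=-A_p[v]$, evaluated at the slope $p_1$. Hence $k'=-\langle\eta,v\rangle$ and

$$k''=-\int_0^1(1-s)K(v,\eta)\,ds,$$

where $K$ is evaluated at the slope $p_1+s\eta$. By (R3), these slopes and their base points lie in a fixed compact set. On it, negative curvature gives

$$K(v,\eta)\le-C^{-1}|v|^2|\eta|^2+C|v||\eta||\langle v,\eta\rangle| .$$

Therefore $k''\ge c_1a^2b^2-C|k'|$. Thus $\mu=k'/(c_1a^2b^2)$ satisfies

$$\mu'\ge1-C|\mu|,\qquad\int_0^1\mu\,dt\ge0 .$$

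On $[0,1]$, $\mu$ is at most the solution of $\bar\mu'=1-C|\bar\mu|$ with $\bar\mu(1)=\mu(1)$. That solution has negative integral when its terminal value is at most $0$, and by continuity also when this value is at most some $c_2>0$. It follows that $k'(1)\ge c_1c_2a^2b^2$.

At $(x_1,y_1)$ we have $k'(1)=\langle\delta_x,\gamma'(1)\rangle$ and $J^T\gamma'(1)=\delta_y$. Moreover,

$$|\delta_x|\le Cb,\qquad|\alpha-\delta_x|\le2cab^2,\qquad|\beta-\gamma'(1)|\le Cca^2b .$$

For $c\le1$ these give $\langle\alpha,\beta\rangle\ge(c_1c_2-Cc)a^2b^2$, which is positive for small $c$.

*Step 2: $-\beta$ points into $X$.* We have

$$J^T\beta=\phi_y(y_1,x_1)-\big\{\phi_y(y_1,x_0)+2ca^2(y_1-y_0)\big\}.$$

If $c$ is small, depending also on $S$, the point in braces is interior to the convex set $\phi_y(y_1,X)$. We now fix such a $c$; it does not depend on $g$ or $x_0$.

Then $-\beta$ is interior to the tangent cone of $X$ at $x_1$, so $x_1-s_0\beta\in\operatorname{int}X$ for some $s_0>0$. Consequently there is $\rho>0$ such that

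$$\langle\beta,\nu\rangle\ge\rho|\nu| \tag{6.2}$$

for every $\nu$ in the outward normal cone of $X$ at a point near $x_1$.

*Step 3: $x_1$ is not a minimizer.* We move along the graph of $g$ using the parametrization of Minty (1962). For $x\in X$ put

$$h=x-x_1,\qquad j=\phi_x(g(x),x_1)-\phi_x(y_1,x_1).$$

Taylor's formula in $x$, and the inequality $\delta_g(x_1,x)\ge0$, give

$$\langle h,j\rangle\ge-C|g(x)-y_1|\,|h|^2 . \tag{6.3}$$

Let $X'$ be the intersection of $X$ with a closed ball about $x_1$, so small that $C|g(x)-y_1|\le\frac12$ on $X'$. A variational inequality for a continuous mapping on a compact convex set has a solution (Hartman and Stampacchia (1966)). So for each $s>0$ there are $x\in X'$, and $\nu$ in the outward normal cone of $X'$ at $x$, with

$$h+j+\nu=-s(\alpha+\beta).$$

Take the inner product with $h$. Since $\langle\nu,h\rangle\ge0$, inequality (6.3) gives $|h|\le2s|\alpha+\beta|$. For small $s$, therefore, $\nu$ is normal to $X$ itself and satisfies (6.2).

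Put $m=j+\nu$. As $s\to0$ we have $m=O(s)$, $j\to0$ and $\langle h,m\rangle\ge-o(s^2)$. Hence $|h-m|\le s|\alpha+\beta|+o(s)$. Since $g(x)-y_1=J^{-1}j+o(|j|)$,

$$\begin{aligned}\Psi(x,g(x))-\Psi(x_1,y_1)&=\langle\alpha,h\rangle+\langle\beta,m\rangle-\langle\beta,\nu\rangle+o(s+|\nu|)\\ &\le\tfrac12\langle\alpha+\beta,h+m\rangle+\tfrac12\langle\alpha-\beta,h-m\rangle+o(s)\\ &\le-\tfrac s2|\alpha+\beta|\,\big(|\alpha+\beta|-|\alpha-\beta|\big)+o(s).\end{aligned}$$

By Step 1 this is negative for small $s$, contradicting the choice of $x_1$. □

**6.2 Corollary.** *Let $\phi,S,Y,c$ be as in Theorem 6.1. Let $g:X\to Y$ be a continuous optimal transport map for the cost $-\phi$, from a probability measure with support $X$. Then $g$ satisfies (6.1), whatever the two measures are.*

*Proof.* The graph of $g$ is the support of an optimal plan. Such a support satisfies (1.2), by Gangbo and McCann (1996). □

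Continuity cannot be omitted. Take two members $\phi(y_i,\cdot)-\xi_i$ whose graphs cross over an interior point of $X$, and let $g$ take the parameter $y_i$ of the larger member. This mapping is monotone. Yet $\delta_g$ tends to zero as its arguments approach two distinct points of the interface from opposite sides.

**6.3 Example.** Apply the construction used in Corollary 5.3 at any jet over an interior point and for any orthogonal pair, without regard to the sign of $\kappa$. It gives smooth, locally monotone mappings with values near $y_0$. For the two points used there, $|x_1-x_0|$ is comparable with $\ell$, and $|g(x_1)-g(x_0)|$ with $\varepsilon\ell$ when $\varepsilon$ is small. By (5.1) and (5.5),

$$\frac{\delta_g(x_0,x_1)}{\varepsilon^2\ell^4}\longrightarrow-\frac{\kappa(0)}{12}$$

as $\varepsilon$, $\theta$ and $\ell$ tend to zero in that order. Hence neither exponent in (6.1) can be lowered while the other is kept. Moreover, the conclusion of Theorem 6.1 forces the curvature to be negative over the interior of $X$.

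**6.4 Example.** Let $\phi=-\frac12d^2$, where $d$ is the distance on a Riemannian manifold. Let $X$ and $X^*$ be small concentric coordinate balls. The mappings in (R3) and (R4) are local diffeomorphisms with uniform $C^2$ bounds, so they carry small balls to convex sets. Thus (R1)–(R4) hold.

At $x^*=x$, the value of $K$ on an orthogonal pair is a positive multiple of the sectional curvature (Loeper (2009)). If the sectional curvatures at the center are negative, then the Jacobian test and (6.1) hold on all sufficiently small balls. If one of them is positive, as on the sphere, then the Jacobian test fails however small the balls are.

## References

A. Ben-Tal and A. Ben-Israel (1976), 'A generalization of convex functions via support properties', *J. Austral. Math. Soc. Ser. A* **21**, 341–361.

A. Cellina and A. Lasota (1969), 'A new approach to the definition of topological degree for multi-valued mappings', *Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur.* (8) **47**, 434–440.

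J.-P. Crouzeix and J. A. Ferland (1996), 'Criteria for differentiable generalized monotone maps', *Math. Programming* **75**, 399–406.

D. Gale and H. Nikaidô (1965), 'The Jacobian matrix and global univalence of mappings', *Math. Ann.* **159**, 81–93.

W. Gangbo and R. J. McCann (1996), 'The geometry of optimal transportation', *Acta Math.* **177**, 113–161.

N. Ghoussoub and A. Moameni (2015), 'Metric selfduality and monotone vector fields on manifolds', arXiv:1512.02703.

P. Hartman and G. Stampacchia (1966), 'On some non-linear elliptic differential-functional equations', *Acta Math.* **115**, 271–310.

R. Kihlstrom, A. Mas-Colell and H. Sonnenschein (1976), 'The demand theory of the weak axiom of revealed preference', *Econometrica* **44**, 971–978.

Y.-H. Kim and R. J. McCann (2010), 'Continuity, curvature, and the general covariance of optimal transportation', *J. Eur. Math. Soc.* **12**, 1009–1040.

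G. Loeper (2009), 'On the regularity of solutions of optimal transportation problems', *Acta Math.* **202**, 241–283.

G. Loeper and N. S. Trudinger (2021), 'On the convexity theory of generating functions', arXiv:2109.04585.

X.-N. Ma, N. S. Trudinger and X.-J. Wang (2005), 'Regularity of potential functions of the optimal transportation problem', *Arch. Ration. Mech. Anal.* **177**, 151–183.

A. Mas-Colell (1979), 'Homeomorphisms of compact, convex sets and the Jacobian matrix', *SIAM J. Math. Anal.* **10**, 1105–1109.

R. J. McCann (2014), 'A glimpse into the differential topology and geometry of optimal transport', *Discrete Contin. Dyn. Syst.* **34**, 1605–1621; arXiv:1207.1867.

G. J. Minty (1962), 'Monotone (nonlinear) operators in Hilbert space', *Duke Math. J.* **29**, 341–346.

J. M. Ortega and W. C. Rheinboldt (1970), *Iterative Solution of Nonlinear Equations in Several Variables* (Academic Press, New York).

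S. M. Robinson (1992), 'Normal maps induced by linear transformations', *Math. Oper. Res.* **17**, 691–714.

N. S. Trudinger (2014), 'On the local theory of prescribed Jacobian equations', *Discrete Contin. Dyn. Syst.* **34**, 1663–1681.

N. S. Trudinger and X.-J. Wang (2009), 'On strict convexity and continuous differentiability of potential functions in optimal transportation', *Arch. Ration. Mech. Anal.* **192**, 403–418.
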